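\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\bd}{{\boldsymbol d}}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mN}{\mathbb N}
\newcommand{\cC}{\mathcal C_\gamma}
\newcommand{\cD}{\mathcal D}
\newcommand{\JP}{J^{\bd}_{\mathrm P}}
\newcommand{\JL}{J^{\bd}_{\mathrm L}}
\newcommand{\Reg}{\mathrm{Reg}^{\bd}}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\bE}{\overline{\mathbb E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bf Quickest Change Detection under Transient Dynamics:\\[3pt]
All Achievable Delays up to an Additive Constant}\\[8pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A change is to be detected in a sequence of independent observations that passes through $L-1$ transient phases of unknown durations before it settles in a persistent phase. Zou, Fellouris and Veeravalli proved that the weighted dynamic CuSum (WD-CuSum) algorithm attains the optimal worst-case delay up to $o(\log\gamma)$, where $\gamma$ is the required average run length (ARL) to false alarm. They proved the same for the dynamic CuSum (D-CuSum) algorithm under a regeneration condition. Here the set of all achievable delays, viewed as functions of the durations, is determined up to an additive constant that depends neither on $\gamma$ nor on the durations, under both Lorden's and Pollak's criteria. Every stopping rule is dominated, up to such a constant, by a WD-CuSum rule. The optimal delay contains a term of order $\sqrt{\log\gamma}$ at phase boundaries. The minimax cost of not knowing the durations is $\max_h\{(h-1)/I_h\}\log\log\gamma+O(1)$, where $I_h$ is the Kullback--Leibler divergence of phase $h$, and a recursive WD-CuSum rule attains it. The ARL of D-CuSum with threshold $b$ is shown to have exact order $e^b/b^{L-1}$, with no regeneration condition.
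\end{abstract}

\section{Introduction}

Quickest change detection (QCD) asks for an alarm that follows a change in a data stream as closely as possible, while the average run length (ARL) to false alarm stays above a given level $\gamma$. In some systems, such as a power grid after a line outage \cite{RJDV}, the change is not a single jump. The data leave the pre-change density $f_0$, follow known densities $f_1,\dots,f_{L-1}$ for unknown lengths of time $d_1,\dots,d_{L-1}$, and only then reach a persistent density $f_L$.

The reference result for this model is due to Zou, Fellouris and Veeravalli \cite[Theorems 4 and 7]{ZFV}. Let $I_i$ be the Kullback--Leibler divergence of $f_i$ from $f_0$. Suppose that $d_i\sim c_i\log\gamma/I_i$, put $c_L=\infty$, and let $h$ be the first index with $c_1+\dots+c_h\ge1$. They proved that the smallest worst-case average detection delay (WADD) is
\begin{equation}\label{eq:first}
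\log\gamma\,\Big(\sum_{i<h}\frac{c_i}{I_i}+\frac{1-\sum_{i<h}c_i}{I_h}\Big)(1+o(1)).
\end{equation}
They also showed that two recursive algorithms attain \eqref{eq:first} without knowing the durations. These are the weighted dynamic CuSum (WD-CuSum) and, when its statistic regenerates fast enough before the change, the dynamic CuSum (D-CuSum).

At this level of accuracy the unknown durations cost nothing, the two algorithms cannot be told apart, and a wide range of weights are equally good. Finer approximations of the delay and of the false alarm rate are posed as an open problem in \cite{ZFV}. We determine the achievable delays up to an additive constant, and the false alarm rate of D-CuSum up to a constant factor.

\subsection{Related Work}

The D-CuSum algorithm comes from \cite{RJDV} and the WD-CuSum algorithm from \cite{ZFV}. Exact optimality was obtained in \cite{MV} for one transient phase of known length one. The analysis of \cite{ZFV} has since been carried over to events that spread through networks \cite{ZVLT,RVTS}; see the survey \cite{XZXV}. General non-stationary post-change models are treated by Liang, Tartakovsky and Veeravalli \cite{LTV} and by Huang, Lee and Xie \cite{HLX}. The optimality theorems in these later works are of first order. We know of no higher-order result for unknown transient durations.

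More is known when the post-change observations are i.i.d. For finitely many alternatives, Fellouris and Sokolov \cite{FS} showed that weighted CuSum rules lose only $O(1)$ against a rule that knows the alternative. For exponential families the loss is of order $\log\log\gamma$, and sharp minimax results were proved by Pollak \cite{Pollak78} for one-sided tests and by Siegmund and Yakir \cite{SY} for QCD. Our problem differs in two ways. The parameter is discrete, but the number of its relevant values grows with $\gamma$. Also, the information rate changes while the detector is waiting, so a bound on the expected information at the alarm does not determine the expected delay.

Several ideas used below are borrowed. Our lower bound uses a change of measure, as in \cite{Lai,ZFV}. It averages over the change-point with weights proportional to the survival probabilities, as in \cite{PT}. The form of the answer has a counterpart in universal coding, where each transition of a piecewise stationary source of length $n$ costs $\log n$ \cite{Merhav}, and where lower bounds hold for most parameter values \cite{Rissanen}.

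\subsection{Main Contributions}

Our first and main contribution is a description of everything that a stopping rule can achieve (Theorems \ref{thm:complete} and \ref{thm:main}). For every rule with ARL at least $\gamma$, we construct a WD-CuSum rule that meets the same constraint and is slower by at most a constant, for all durations at once. This needs no moment condition beyond $I_i<\infty$. When the log-likelihood ratios have finite positive variances, we give a formula for the achievable delays with error $O(1)$. It holds uniformly in the durations, so no scaling between the durations and $\gamma$ is assumed. It shows that \eqref{eq:first} can miss a term of order $\sqrt{\log\gamma}$, of either sign, at a phase boundary (Corollary \ref{cor:oracle}).

Our second contribution is the price of adaptivity (Theorem \ref{thm:price}). If the alarm is due in phase $h$, every rule loses at least $\frac{h-1}{I_h}\log\log\gamma-O(1)$ for most durations, compared with a rule that knows them. The recursive WD-CuSum rule with parameter $1/\log\gamma$ loses no more than this, up to a constant, for all $h$ simultaneously.

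Our third contribution is a sharp analysis of D-CuSum (Theorems \ref{thm:arl} and \ref{thm:dcusum}). Its ARL has exact order $e^b/b^{L-1}$. The earlier lower bound was of order $e^b/b^{L+1}$ and required the regeneration condition. It follows that D-CuSum is first-order optimal without that condition. It also follows that D-CuSum is slower than WD-CuSum by at least $\frac{L-h}{I_h}\log\log\gamma-O(1)$ when the alarm is due in phase $h$.

\subsection{Paper Organization}

Sections \ref{sec:model} and \ref{sec:alg} set up the model and recall the algorithms. Section \ref{sec:arl} treats false alarms, and Section \ref{sec:asym} contains the results on delay. Section \ref{sec:ex} works out a Gaussian example, and Section \ref{sec:con} lists what remains open. The longer proofs are in the Appendix.

\section{Problem Model}\label{sec:model}

Let $L\ge2$, and let $f_0,\dots,f_L$ be known densities with respect to a common measure. Write $\mN=\{0,1,\dots\}$ and $\cD=(\mN\cup\{\infty\})^{L-1}$. For $\bd=(d_1,\dots,d_{L-1})\in\cD$, put $d_L=\infty$, $s_0=0$ and $s_j=d_1+\dots+d_j$. The phase of the $n$-th post-change observation is
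\[
a_n=a_n(\bd)=j\qquad\text{for } s_{j-1}<n\le s_j .
\]
Under $\mP_v^\bd$ the observations $X_1,X_2,\dots$ are independent, $X_k$ has density $f_0$ for $k<v$, and $X_{v-1+n}$ has density $f_{a_n}$ for $n\ge1$. Under $\mP_\infty$ they are i.i.d.\ with density $f_0$. Both $v$ and $\bd$ are deterministic and unknown.

Let $\mathcal F_k$ be generated by $X_1,\dots,X_k$ and, if desired, an independent randomization. A rule is a stopping time $\tau\ge1$, and $\cC=\{\tau:\mE_\infty\tau\ge\gamma\}$. The criteria of Pollak \cite{Pollak85} and Lorden \cite{Lorden71} are
\[
\JP(\tau)=\sup_{v}\mE_v^\bd[\tau-v\mid\tau\ge v],\qquad
\JL(\tau)=\sup_{v}\operatorname{ess\,sup}\mE_v^\bd[(\tau-v)^+\mid\mathcal F_{v-1}].
\]
The first supremum is over the $v$ with $\mP_\infty(\tau\ge v)>0$. We always have $\JP\le\JL$. A statement about $J^\bd$ holds for each of the two criteria. The \emph{regret} of $\tau\in\cC$ is
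\[
\Reg(\tau)=J^\bd(\tau)-\inf_{\tau'\in\cC}J^\bd(\tau').
\]
It compares $\tau$ with rules that may be designed with knowledge of $\bd$.

Let $Z_i=\log(f_i/f_0)$. We use two assumptions.
\begin{itemize}
\item[(A1)] The densities $f_0,\dots,f_L$ define pairwise different distributions, and $I_i=\mE_{f_i}Z_i<\infty$ for $1\le i\le L$.
\item[(A2)] The variances $V_i=\mathrm{Var}_{f_i}(Z_i)$ are positive and finite for $1\le i\le L$.
\end{itemize}
Assumption (A1) spells out the setting of \cite{ZFV}, where different phases have different distributions, and \emph{it is in force throughout}. Assumption (A2) is used only where stated.

\subsection{Notation}

Put $I_*=\min_iI_i>0$, $I^*=\max_iI_i$, and
\[
\beta=\max_{0\le i<j\le L}\int\sqrt{f_if_j}\ \in(0,1).
\]
Under $\mP_1^\bd$, let $S_n=\sum_{k\le n}Z_{a_k}(X_k)$, with $S_0=0$ and $S_\infty=+\infty$. Let $A_j=\sum_{i\le j}d_iI_i$, which is the mean of $S_{s_j}$. Let $\bd_{<j}=(d_1,\dots,d_{j-1})$.

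The letters $c$ and $C$ denote positive finite constants that depend only on $f_0,\dots,f_L$ and may change from line to line. A term $O(1)$ is bounded by such a constant, and ``large $\gamma$'' means that $\gamma$ exceeds such a constant. In particular, all bounds are uniform in $\bd$, in the rule and in the weights. Any further dependence is shown by a subscript.

\section{The Algorithms}\label{sec:alg}

It is convenient to index the post-change hypotheses by words. A \emph{word} is a nondecreasing sequence $u=(u_1,\dots,u_n)$ in $\{1,\dots,L\}$ of length $|u|=n\ge1$. There are at most $(n+1)^{L-1}$ words of length $n$. We write $a^n=a^n(\bd)=(a_1,\dots,a_n)$. At time $k$, the likelihood ratio for the hypothesis that the last $n$ observations followed $u$ is
\[
\Gamma_k(u)=\prod_{m=1}^{n}\frac{f_{u_m}}{f_0}(X_{k-n+m})\quad\text{if } n\le k,\qquad \Gamma_k(u)=0\quad\text{if } n>k .
\]

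\subsection{D-CuSum}

The rule of \cite{RJDV} is
\[
\widehat W[k]=\max_u\log\Gamma_k(u),\qquad \widehat\tau(b)=\inf\{k\ge1:\widehat W[k]\ge b\}.
\]
A strict inequality, as in \cite{ZFV}, gives a rule between $\widehat\tau(b)$ and $\widehat\tau(b+1)$ and changes none of our results.

\subsection{WD-CuSum}

For a probability mass function (pmf) $g$ on $\cD$, let $g[u]=g\{\bd:a^{|u|}(\bd)=u\}$, and define
\[
\widetilde W_g[k]=\max_u\log\big(g[u]\,\Gamma_k(u)\big),\qquad \widetilde\tau_g(b)=\inf\{k\ge1:\widetilde W_g[k]\ge b\}.
\]
This is the rule of \cite{ZFV}, with duration vectors grouped by the word they produce and with infinite durations allowed in $g$.

For $g(\bd)=\prod_{i<L}\rho(1-\rho)^{d_i}$ we have $g[u]=\rho^{j-1}(1-\rho)^m$, where $j$ is the last letter of $u$ and $m$ is the number of its letters below $L$. In this case $\widetilde W_g[k]=\max_{1\le j\le L}\Omega^{(j)}[k]$, where \cite{ZFV}
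\[
\Omega^{(j)}[k]=\max_{0\le i\le j}\big\{\Omega^{(i)}[k-1]+(j-\max\{i,1\})\log\rho\big\}+Z_j(X_k)+\ind{j<L}\log(1-\rho),
\]
with $\Omega^{(0)}\equiv0$ and $\Omega^{(j)}[0]=-\infty$ for $j\ge1$. We denote by $\tau^\circ_\gamma$ this recursive rule with $b=\log\gamma$ and $\rho=1/b$. This value of $\rho$ appears in \cite{ZFV} as one example of a first-order optimal choice.

\section{Lower Bounds on the ARL}\label{sec:arl}

\subsection{D-CuSum}

The ARL bound in \cite[Proposition 1]{ZFV} assumes that the return time of $(\widehat W[k])^+$ to zero has an exponential tail under $\mP_\infty$. In \cite[Example 2]{ZFV} the statistic never returns. The following bound needs no such condition, and Theorem \ref{thm:dcusum} shows that its order is exact.

\begin{theorem}\label{thm:arl}
For all $b\ge1$, $\ \mE_\infty\widehat\tau(b)\ge c\,e^b/b^{L-1}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:arl}, which also gives a computable bound.
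\end{proof}

\begin{corollary}\label{cor:thr}
There is a constant $C_0>0$ such that $\widehat\tau(\widehat b_\gamma)\in\cC$ for all $\gamma\ge e$, where
\[
\widehat b_\gamma=\log\gamma+(L-1)\log\log\gamma+C_0 .
\]
\end{corollary}
\begin{proof}
Since $\widehat b_\gamma\le(L+C_0)\log\gamma$, the ARL is at least $c\gamma e^{C_0}/(L+C_0)^{L-1}$. Take $C_0$ large.
\end{proof}

\subsection{WD-CuSum}

The next bound is from \cite[Theorem 1 and Remark 2]{ZFV}. We repeat the argument because we need it for arbitrary $g$.

\begin{proposition}\label{prop:arl}
For every pmf $g$ on $\cD$ and every $\gamma>1$, $\ \widetilde\tau_g(\log\gamma)\in\cC$.
\end{proposition}
\begin{proof}
Let $\tau=\widetilde\tau_g(\log\gamma)$, and assume $\mE_\infty\tau<\infty$. Under $\mP_\infty$, the process $\sum_ug[u]\Gamma_k(u)-k$ is a martingale with mean zero. Stopping it at $\tau\wedge N$ gives $\gamma\,\mP_\infty(\tau\le N)\le\mE_\infty\tau$. Let $N\to\infty$.
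\end{proof}

\section{Asymptotic Analysis}\label{sec:asym}

We first compare delays with the mean passage times
\begin{align*}
M(\bd,b)&=\mE_1^\bd\inf\{n\ge1:S_n\ge b\},\\
M_g(\bd,b)&=\mE_1^\bd\inf\{n\ge1:S_n+\log g[a^n]\ge b\}.
\end{align*}
We then evaluate these times in terms of
\begin{align}
\Psi(\bd,b)&=\frac b{I_1}+\sum_{j=1}^{L-1}\Big(\frac1{I_{j+1}}-\frac1{I_j}\Big)\mE_1^\bd(b-S_{s_j})^+,\label{eq:Psi}\\
p_j(\bd,b)&=\mP_1^\bd(H=j),\qquad H=\min\{j\ge1:S_{s_j}\ge b\}.\label{eq:H}
\end{align}
Let $\Psi_0(\bd,b)$ be \eqref{eq:Psi} with each $S_{s_j}$ replaced by its mean $A_j$. If $A_{h-1}<b\le A_h$, then
\[
\Psi_0(\bd,b)=s_{h-1}+(b-A_{h-1})/I_h .
\]
For $b=\log\gamma$ this is the first-order delay \eqref{eq:first}, and $H$ is the random counterpart of $h$.

\subsection{Universal Lower Bound on the WADD}

A lower bound that treats one $\bd$ at a time cannot show a cost of adaptivity. The following bound ties all values of $\bd$ together through a single pmf.

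\begin{theorem}\label{thm:lower}
For every $\gamma>1$ and every $\tau\in\cC$ there is a pmf $g$ on $\cD$ such that
\[
\JP(\tau)\ge M_g(\bd,\log\gamma)-C\qquad\text{for all }\bd\in\cD .
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The pmf records how $\tau$ spends its false alarms. We split each alarm among the words that could explain it, in proportion to the square roots of their likelihood ratios. The main step is to show that after a real change, the reciprocal of the true word's share has bounded mean, whatever the stopping rule. This is what keeps the error bounded.

\subsection{Upper Bounds on the WADD}

After a change at $v$, the process $\log\Gamma_{v-1+n}(a^n)$, $n\ge1$, is independent of $\mathcal F_{v-1}$ and has the law of $(S_n)$. Keeping only this term in the detection statistics gives
\begin{equation}\label{eq:upper}
\JL(\widehat\tau(b))\le M(\bd,b),\qquad \JL(\widetilde\tau_g(b))\le M_g(\bd,b).
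\end{equation}
The next result evaluates the passage time over a threshold that depends on the phase.

\begin{proposition}\label{prop:pass}
Assume (A2), and let $K>0$, $b\ge2$ and $\bd\in\cD$. For each $j$ with $s_{j-1}<\infty$, let $0\le r_j\le K\log(b+s_{j-1})$. Then $\sigma=\inf\{n\ge1:S_n\ge b+r_{a_n}\}$ satisfies
\[
\mE_1^\bd\sigma=\Psi(\bd,b)+\sum_{j:\,s_{j-1}<\infty}\frac{p_j(\bd,b)}{I_j}\,r_j+O_K(1).
\]
In particular, $M(\bd,b)=\Psi(\bd,b)+O(1)$.
\end{proposition}

\begin{theorem}\label{thm:upper}
Let $\gamma$ be large and $b=\log\gamma$. For all $\bd\in\cD$, $\ \JL(\tau_\gamma^\circ)\le M(\bd,b)+C\log b$. Under (A2),
\[
\JL(\tau^\circ_\gamma)\le\Psi(\bd,b)+\log b\,\sum_{j=1}^L\frac{j-1}{I_j}\,p_j(\bd,b)+C .
\]
\end{theorem}
\begin{proof}[Proof of Proposition \ref{prop:pass} and Theorem \ref{thm:upper}]
See Appendix \ref{app:upper}.
\end{proof}

\subsection{Optimality up to an Additive Constant}

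We now combine the bounds, at first under (A1) alone.

\begin{theorem}\label{thm:complete}
Let $\gamma>1$.
\begin{enumerate}
\item[(i)] For every $\tau\in\cC$ there is a pmf $g$ such that $\widetilde\tau_g(\log\gamma)\in\cC$ and
\[
\JL(\widetilde\tau_g(\log\gamma))\le\JP(\tau)+C\qquad\text{for all }\bd\in\cD .
\]
\item[(ii)] For all $\bd\in\cD$, $\ \inf_{\tau\in\cC}J^\bd(\tau)=M(\bd,\log\gamma)+O(1)$.
\item[(iii)] For large $\gamma$ and all $\bd\in\cD$, both $\tau_\gamma^\circ$ and $\widehat\tau(\widehat b_\gamma)$ have regret at most $C\log\log\gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Theorem \ref{thm:lower}, Proposition \ref{prop:arl} and \eqref{eq:upper}. For (ii), note in addition that $M_g\ge M$, with equality at $\bd$ when $g$ is the point mass at $\bd$. Part (iii) follows from (ii), Theorem \ref{thm:upper}, Corollary \ref{cor:thr}, \eqref{eq:upper} and the bound \eqref{eq:lip} in Appendix \ref{app:lemmas}.
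\end{proof}

Wald's identity gives $M(\bd,b)\ge b/I^*$. Hence part (iii) yields the first-order optimality of both rules, uniformly in $\bd$ and without regeneration. Part (i) says that the WD-CuSum rules form a complete class up to an additive constant.

Under (A2) the achievable delays can be written down. A \emph{weight system} $w=(w_1,\dots,w_L)$ consists of functions $w_j:\mN^{j-1}\to[0,1]$, each with total mass at most one. Here $\mN^0$ is a single point. Define
\begin{equation}\label{eq:Psiw}
\Psi_w(\bd,b)=\Psi(\bd,b)+\sum_{j=1}^L\frac{p_j(\bd,b)}{I_j}\,\log\frac1{w_j(\bd_{<j})}.
\end{equation}
Terms with $p_j=0$ are omitted; this covers every $j$ with $s_{j-1}=\infty$. The following is our main result.

\begin{theorem}\label{thm:main}
Assume (A2), and let $\gamma\ge e^2$.
\begin{enumerate}
\item[(i)] For every $\tau\in\cC$ there is a weight system $w$ such that
\[
\JL(\tau)\ge\JP(\tau)\ge\Psi_w(\bd,\log\gamma)-C\qquad\text{for all }\bd\in\cD .
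\]
\item[(ii)] For every weight system $w$ there is a WD-CuSum rule $\tau\in\cC$ such that
\[
\JP(\tau)\le\JL(\tau)\le\Psi_w(\bd,\log\gamma)+C\qquad\text{for all }\bd\in\cD .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

To read the theorem, take $L=2$, $b=\log\gamma$ and $w_1=1$. Up to a constant, the best delay functions are
\[
d_1\ \longmapsto\ \frac b{I_1}+\Big(\frac1{I_2}-\frac1{I_1}\Big)\mE_1^\bd(b-S_{d_1})^++\frac{\mP_1^\bd(S_{d_1}<b)}{I_2}\,\ell(d_1),
\qquad \sum_{d\in\mN}e^{-\ell(d)}\le1 .
\]
The constraint is Kraft's inequality. Informally, if the transient phase ends before the alarm, the detector must collect enough extra evidence to pay for a description of $d_1$. It collects this evidence at rate $I_2$.

We next compare the optimal delay for known durations with the first-order formula. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\psi(z)=\varphi(z)-z(1-\Phi(z))$ and $B_j=\sum_{i\le j}d_iV_i$.

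\begin{corollary}\label{cor:oracle}
Assume (A2), and let $b=\log\gamma\ge2$. Then $\inf_{\tau\in\cC}J^\bd(\tau)=\Psi(\bd,b)+O(1)$. Moreover:
\begin{enumerate}
\item[(i)] We have $|\Psi-\Psi_0|\le C\sqrt b$. If $\epsilon\in(0,1)$ and $|A_j-b|\ge\epsilon b$ for all $j$, then $|\Psi-\Psi_0|\le C/\epsilon$.
\item[(ii)] If $\mE_{f_i}|Z_i|^3<\infty$ for all $i$, then
\[
\inf_{\tau\in\cC}J^\bd(\tau)=\Psi_0(\bd,b)+\sum_{j:\,0<s_j<\infty}\Big(\frac1{I_{j+1}}-\frac1{I_j}\Big)\sqrt{B_j}\;\psi\Big(\frac{|b-A_j|}{\sqrt{B_j}}\Big)+O(1).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\subsection{The Price of Adaptivity}

Let $b=\log\gamma$, $\epsilon\in(0,1)$ and $1\le h\le L$. The durations for which the alarm is due well inside phase $h$ form the set
\[
\cD_h=\{\bd\in\cD:\ A_{h-1}\le(1-\epsilon)b,\ \ A_h\ge(1+\epsilon)b\}.
\]
Let $\Pi_h=\{\bd_{<h}:\bd\in\cD_h\}$, which is a finite set.

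\begin{theorem}\label{thm:price}
Assume (A2). For each $\epsilon\in(0,1)$, parts (i) and (ii) hold for all $h$ and all $\gamma\ge\gamma_\epsilon$.
\begin{enumerate}
\item[(i)] For every $\tau\in\cC$ and every $x\ge0$,
\[
\#\Big\{\bd_{<h}:\ \bd\in\cD_h,\ \ \Reg(\tau)\le\frac{(h-1)\log\log\gamma-x}{I_h}\Big\}\le C_\epsilon e^{-x}\,\#\Pi_h .
\]
\item[(ii)] We have
\[
\inf_{\tau\in\cC}\ \sup_{\bd\in\cD_h}\Reg(\tau)=\frac{h-1}{I_h}\log\log\gamma+O_\epsilon(1).
\]
\item[(iii)] For large $\gamma$,
\[
\inf_{\tau\in\cC}\ \sup_{\bd\in\cD}\Reg(\tau)=\Big(\max_{1\le h\le L}\frac{h-1}{I_h}\Big)\log\log\gamma+O(1).
\]
\end{enumerate}
The single recursive rule $\tau_\gamma^\circ$ attains the right-hand sides in (ii) and (iii).
\end{theorem}
\begin{proof}
See Appendix \ref{app:price}.
\end{proof}

\begin{remark}
Some distinctness assumption is needed here. If $L=2$ and $f_1=f_2$, then $d_1$ plays no role and adaptivity is free.
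\end{remark}

\subsection{Sharp Performance of D-CuSum}

\begin{theorem}\label{thm:dcusum}
\leavevmode
\begin{enumerate}
\item[(i)] For all $b\ge1$ and $\bd\in\cD$, $\ J^\bd(\widehat\tau(b))=M(\bd,b)+O(1)$.
\item[(ii)] Under (A2), $\ c\,e^b/b^{L-1}\le\mE_\infty\widehat\tau(b)\le C\,e^b/b^{L-1}$ for all $b\ge1$.
\item[(iii)] Under (A2), for large $\gamma$ and all $\bd\in\cD$,
\[
\Reg(\widehat\tau(\widehat b_\gamma))=\log\log\gamma\,\sum_{j=1}^L\frac{L-1}{I_j}\,p_j(\bd,\log\gamma)+O(1).
\]
No threshold that meets the ARL constraint lowers this by more than a constant.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:dcusum}.
\end{proof}

Thus D-CuSum pays for all $L-1$ durations, including those of phases that have not ended when it stops. By Theorems \ref{thm:upper} and \ref{thm:dcusum}, under (A2) every D-CuSum rule $\widehat\tau$ in $\cC$ satisfies, for large $\gamma$,
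\[
J^\bd(\widehat\tau)-J^\bd(\tau^\circ_\gamma)\ge\log\log\gamma\,\sum_{j=1}^L\frac{L-j}{I_j}\,p_j(\bd,\log\gamma)-C .
\]

\section{A Gaussian Example}\label{sec:ex}

Let $L=2$, $f_0=\mathcal N(0,1)$ and $f_i=\mathcal N(\mu_i,1)$, so that $I_i=\mu_i^2/2$. For $0<d_1<\infty$ we have $S_{d_1}\sim\mathcal N(A_1,2A_1)$. With $b=\log\gamma$ and $z=(b-A_1)/\sqrt{2A_1}$,
\[
\Psi=\frac b{I_1}+\Big(\frac1{I_2}-\frac1{I_1}\Big)\sqrt{2A_1}\,\big(\varphi(z)+z\Phi(z)\big),\qquad p_2=\Phi(z).
\]
We evaluate these formulas for the two parameter choices simulated in \cite{ZFV}.

First let $(\mu_1,\mu_2)=(3,1)$ and $d_1=\lfloor b/I_1\rfloor$. The optimal delay is $\frac29b+\frac{16}9\sqrt{b/\pi}+O(1)$. Formula \eqref{eq:first} gives only the first term.

Next let $(\mu_1,\mu_2)=(0.3,-0.3)$, so that $I_1=I_2=I$. The optimal delay is $b/I+O(1)$ for every $d_1$. The regret of $\tau_\gamma^\circ$ is at most $\Phi(z)(\log b)/I+C$, while that of D-CuSum is $(\log b)/I+O(1)$. This agrees with the simulations in \cite{ZFV}, where WD-CuSum was faster for alarms in the transient phase and the two rules were close otherwise.

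\section{Conclusions}\label{sec:con}

Up to an additive constant, designing a detector for transient dynamics is the same as choosing weights for the durations, and the resulting delay is \eqref{eq:Psiw}. The geometric weights with $\rho=1/\log\gamma$ are minimax in every phase at once. The unweighted rule needs no regeneration condition, but it loses a further multiple of $\log\log\gamma$ in the transient phases.

We have not identified the constant terms, and our bounds on them grow as two densities approach each other. The rule in Theorem \ref{thm:complete}(i) need not be recursive, although the minimax rule $\tau_\gamma^\circ$ is. Models in which a density recurs in several phases, or is only partly known, are not covered.

\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{Two Useful Lemmas}\label{app:lemmas}

We often use Ville's inequality: a nonnegative supermartingale $(Q_n)$ satisfies $\mP(\sup_nQ_n\ge x)\le\mE Q_0/x$.

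\begin{lemma}\label{lem:walk}
Let $(a_n)$ be any sequence in $\{1,\dots,L\}$. Let $X_1,X_2,\dots$ be independent with densities $f_{a_1},f_{a_2},\dots$, and let $S_n=\sum_{k\le n}Z_{a_k}(X_k)$.
\begin{enumerate}
\item[(a)] $\mP(S_n\le x)\le\beta^ne^{x/2}$ for real $x$, and $\mP(\inf_nS_n\le-x)\le e^{-x}$ for $x\ge0$.
\item[(b)] $\mE\inf\{n\ge1:S_n\ge x+nI_*/2\}\le C(1+x)$ for $x\ge0$.
\item[(c)] $\sum_{n\ge0}\mP(y\le S_n\le y+1)\le C$ for real $y$.
\end{enumerate}
The same bounds hold conditionally for the increments after any finite stopping time.
\end{lemma}
\begin{proof}
The last sentence holds because the bounds are uniform in $(a_n)$. For (a), note that $\mE e^{-S_n/2}\le\beta^n$ and that $e^{-S_n}$ is a supermartingale.

For (b), choose $K$ with $\mE_{f_i}\min\{Z_i,K\}\ge3I_*/4$ for all $i$. The walk with increments $\min\{Z_{a_k}(X_k),K\}-I_*/2$ lies below $S_n-nI_*/2$. Its increments are at most $K$ and have mean at least $I_*/4$. Its passage time $\nu$ over $x$ therefore satisfies $(I_*/4)\,\mE(\nu\wedge N)\le x+K$ for every $N$.

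For (c), apply (a) after the first visit to $[y,y+1]$. The expected number of visits is at most $\sum_{k\ge0}\beta^ke^{1/2}$.
\end{proof}

Applying (b) after the passage time over $b$ gives
\begin{equation}\label{eq:lip}
0\le M(\bd,b+y)-M(\bd,b)\le C(1+y)\qquad(b,y\ge0).
\end{equation}

The second lemma controls the words that compete with the true one. Put
\[
R_k^{(0)}=1,\qquad R_k^{(j)}=\sum_{u\text{ ending in }j}\Gamma_k(u)^{1/2}\quad(1\le j\le L).
\]
Then $R_0^{(j)}=0$ for $j\ge1$. Removing the last letter of each word gives
\begin{equation}\label{eq:R}
R_k^{(j)}=\Big(\frac{f_j}{f_0}(X_k)\Big)^{1/2}\sum_{i=0}^jR_{k-1}^{(i)}\qquad(0\le j\le L).
\end{equation}
For a change at $v$ with durations $\bd$, define
\begin{equation}\label{eq:U}
U_n^{(j)}=R^{(j)}_{v-1+n}\big/\Gamma_{v-1+n}(a^n)^{1/2},
\end{equation}
where the denominator is $1$ for $n=0$. By \eqref{eq:R},
\[
U^{(j)}_n=\Big(\frac{f_j}{f_{a_n}}(X_{v-1+n})\Big)^{1/2}\sum_{i=0}^jU^{(i)}_{n-1}.
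\]
Hence, if $\mathcal G_n$ is the information available after $n$ post-change observations,
\begin{equation}\label{eq:drift}
\mE[U_n^{(j)}\mid\mathcal G_{n-1}]\le\beta^{\ind{j\ne a_n}}\sum_{i=0}^jU_{n-1}^{(i)}\qquad(0\le j\le L).
\end{equation}

\begin{lemma}\label{lem:U}
Let $\bd\in\cD$, and let $U_n^{(0)},\dots,U_n^{(L)}$ be nonnegative adapted processes that satisfy \eqref{eq:drift}. Put $|U_n|=\sum_jU_n^{(j)}$ and $\theta=1+1/(1-\beta)$, and assume $\mE|U_0|<\infty$.
\begin{enumerate}
\item[(a)] If $1\le j\le L$ and $s_{j-1}<\infty$, then $Q_n^{(j)}=\sum_{i=0}^j\theta^{j-i}U_n^{(i)}$ is a supermartingale for $s_{j-1}\le n\le s_j$.
\item[(b)] $\sup_n\mE|U_n|\le C\,\mE|U_0|$.
\item[(c)] $\mE\,U_T^{(a_T)}\le C\,\mE|U_0|$ for every bounded stopping time $T\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $a_n=j$, and bound $\mE[Q_n^{(j)}\mid\mathcal G_{n-1}]$ by \eqref{eq:drift}. The coefficient of $U_{n-1}^{(j)}$ is $1$. For $l<j$, the coefficient of $U_{n-1}^{(l)}$ is at most
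\[
\beta\theta^{j-l}+\sum_{i=l+1}^j\theta^{j-i}\le\theta^{j-l}\Big(\beta+\frac1{\theta-1}\Big)=\theta^{j-l}.
\]

(b) Let $m=\mE|U_{s_{j-1}}|$. By (a), $\sum_{i\le j}\mE U_n^{(i)}\le\theta^Lm$ throughout phase $j$. For $i>j$ and $n$ in this phase,
\[
\mE U_n^{(i)}\le\beta\,\mE U_{n-1}^{(i)}+\sum_{l<i}\mE U_{n-1}^{(l)}.
\]
Since $\beta<1$, induction on $i$ gives $\mE U_n^{(i)}\le Cm$ throughout the phase. There are at most $L$ phases, so (b) follows.

(c) For each $j$ with $s_{j-1}<\infty$, optional stopping gives
\[
\mE[U_T^{(j)};\,s_{j-1}<T\le s_j]\le\mE\,Q^{(j)}_{(T\vee s_{j-1})\wedge s_j}\le\theta^L\,\mE|U_{s_{j-1}}|.
\]
Sum over $j$ and use (b).
\end{proof}

\section{Proof of Theorem \ref{thm:arl}}\label{app:arl}

Fix a starting time $v$, and let $E_v$ be the event that $\Gamma_{v-1+|u|}(u)\ge e^b$ for some word $u$. Let $n_0=\lceil b/\log(1/\beta)\rceil$.

Every word of length at most $n_0$ is a prefix of a word of length $n_0$. Along the prefixes of a fixed word, the likelihood ratios started at $v$ form a $\mP_\infty$-martingale with mean one, so Ville's inequality applies. For a word $u$ of length $n>n_0$, we use Markov's inequality and $\mE_\infty\Gamma_{v-1+n}(u)^{1/2}\le\beta^n$. Together these give
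\[
\mP_\infty(E_v)\le\alpha:=(n_0+1)^{L-1}e^{-b}+e^{-b/2}\sum_{n>n_0}(n+1)^{L-1}\beta^n .
\]
The last sum is at most $C\beta^{n_0/2}\le Ce^{-b/2}$, so $\alpha\le Cb^{L-1}e^{-b}$. Finally, $\{\widehat\tau(b)\le k\}\subset\bigcup_{v\le k}E_v$. Hence
\[
\mE_\infty\widehat\tau(b)\ge\sum_{k\ge0}(1-k\alpha)^+\ge\frac1{2\alpha}.
\]
This proves the theorem.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Replacing $\tau$ by $\tau\wedge N$ does not increase $\JP$ for any $\bd$. We may therefore assume that $\tau$ is bounded and that $\Lambda:=\mE_\infty\tau\ge\gamma/2$.

\medskip\noindent\textbf{Step 1: the pmf $g$.}
For a word $u$ ending in $j$, put
\[
\pi(u)=\frac{\Gamma_\tau(u)^{1/2}}{R_\tau^{(j)}}\quad(\text{with }0/0=0),\qquad q(u)=\frac1L\,\mE_\infty\pi(u).
\]
The words with a given last letter have total share at most one, so $\sum_uq(u)\le1$.

Draw a word $u$ with probability $q(u)$. Let $i$ be its last letter, and let $n_l$ be the number of times the letter $l$ occurs in it. Independently, draw i.i.d.\ variables $e_1,\dots,e_{L-1}$ with
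\[
\mP(e_l=\infty)=\frac12,\qquad\mP(e_l=k)=\frac1{2(k+1)(k+2)}\quad(k\in\mN).
\]
Set $d_l'=n_l$ for $l<i$, and $d'_l=n_l+e_l$ for $i\le l<L$. Then $a^{|u|}(\bd')=u$. With the remaining probability $1-\sum_uq(u)$, set $\bd'=(0,\dots,0)$. Let $g$ be the law of $\bd'$. It depends on $\tau$ but not on the true durations.

Fix $\bd\in\cD$ for the rest of the proof. For each phase $j$ that occurs in $(a_n)$, put
\[
\lambda_j(m)=\big(1+(s_{j-1}-m)^+\big)^{-2L},\qquad G_j=\sum_{m\ge1}q(a^m)\lambda_j(m).
\]
We claim that
\begin{equation}\label{eq:g}
g[a^n]\ge4^{-L}G_{a_n}\qquad(n\ge1).
\end{equation}
Let $j=a_n$, and suppose that the word $a^m$ was drawn. If $m\ge n$, then $a^n(\bd')=a^n$. If $m<n$, put $i=a_m\le j$. Then $a^n(\bd')=a^n$ as soon as the following conditions hold:
\begin{itemize}
\item if $i<j$, then $e_i=s_i-m$, and $e_l=d_l$ for $i<l<j$;
\item if $j<L$, then $e_j=\infty$.
\end{itemize}
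These are at most $L$ independent conditions, and each finite value in them is at most $s_{j-1}-m$. Each therefore has probability at least $\frac14(1+(s_{j-1}-m)^+)^{-2}$. Summing over $m$ proves \eqref{eq:g}.

\medskip\noindent\textbf{Step 2: averaging over the change-point.}
Define a measure on pairs (change-point, data) by
\[
\bE[\,\cdot\,]=\frac1\Lambda\sum_{v\ge1}\mE_v^\bd[\,\cdot\;;\,\tau\ge v].
\]
It is a probability measure, because $\{\tau\ge v\}\in\mathcal F_{v-1}$ and $\mP_v^\bd=\mP_\infty$ on $\mathcal F_{v-1}$. Let $\mathcal G_n$ consist of the events whose section at each $v$ lies in $\mathcal F_{v-1+n}$.

Under this measure, the observations $X_{v-1+n}$, $n\ge1$, are independent of each other and of $\mathcal G_0$, and they have densities $f_{a_n}$. In this proof we write $S_n=\log\Gamma_{v-1+n}(a^n)$. This process has the same law as $(S_n)$ under $\mP_1^\bd$. The variable $T=\tau-v+1\ge1$ is a bounded $(\mathcal G_n)$-stopping time, and
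\begin{equation}\label{eq:T}
\bE T=\sum_v\frac{\mP_\infty(\tau\ge v)}\Lambda\,\mE_v^\bd[\tau-v+1\mid\tau\ge v]\le\JP(\tau)+1 .
\end{equation}
On $\mathcal F_{v-1+n}$ we have $d\mP_v^\bd/d\mP_\infty=e^{S_n}$. Hence, for each $n\ge1$,
\begin{equation}\label{eq:com}
\bE\big[\pi(a^n)e^{-S_n};\,T=n\big]\le\frac1\Lambda\sum_{v\ge1}\mE_\infty[\pi(a^n);\,\tau=v-1+n]\le\frac{2L}\gamma\,q(a^n).
\end{equation}

\medskip\noindent\textbf{Step 3: the share of the true word.}
We show that
\begin{equation}\label{eq:share}
\bE\big[1/\pi(a^T)\big]\le C .
\end{equation}
With $U$ as in \eqref{eq:U}, we have $1/\pi(a^T)=U_T^{(a_T)}$. By Lemma \ref{lem:U}(c), it suffices to bound
\[
\bE|U_0|=\frac1\Lambda\sum_{j=0}^Lm_j,\qquad\text{where } m_j=\mE_\infty\sum_{k=0}^{\tau-1}R_k^{(j)}.
\]
The $m_j$ are finite because $\tau$ is bounded, and $m_0=\Lambda$. For $j\ge1$, we use $R_0^{(j)}=0$, the recursion \eqref{eq:R} and $\{\tau\ge k\}\in\mathcal F_{k-1}$ to get
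\[
m_j\le\mE_\infty\sum_{k=1}^\tau R_k^{(j)}\le\beta\sum_{i\le j}m_i .
\]
Thus $\sum_{i\le j}m_i\le(1-\beta)^{-1}\sum_{i<j}m_i$. It follows that $\bE|U_0|\le(1-\beta)^{-L}$, which proves \eqref{eq:share}.

\medskip\noindent\textbf{Step 4: the missing evidence at the alarm.}
Multiply \eqref{eq:com} by $\lambda_j(n)$ and sum over $n$:
\[
\bE\big[\pi(a^T)e^{-S_T}\lambda_j(T)\big]\le 2LG_j/\gamma .
\]
The left side is positive, so $G_j>0$. Define the $\mathcal G_T$-measurable variable
\[
\Delta=\max_j\big\{\log\gamma-S_T+\log\lambda_j(T)-\log G_j\big\},
\]
where $j$ ranges over the phases that occur. Then $\bE[\pi(a^T)e^\Delta]\le2L^2$. By the Cauchy--Schwarz inequality and \eqref{eq:share}, $\bE e^{\Delta/2}\le C$. Hence $\bE\Delta^+\le C$.

\medskip\noindent\textbf{Step 5: continuing after the alarm.}
Let $n>T$ and $j=a_n$. Since $s_{j-1}<n$, we have $\lambda_j(T)\ge(1+n-T)^{-2L}$. By \eqref{eq:g} and the definition of $\Delta$,
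\begin{align*}
S_n+\log g[a^n]-\log\gamma&\ge S_n-S_T-\Delta-2L\log(1+n-T)-L\log4\\
&\ge S_n-S_T-(n-T)I_*/2-\Delta^+-C .
\end{align*}
By Lemma \ref{lem:walk}(b), given $\mathcal G_T$, the right side becomes nonnegative within an expected $C(1+\Delta^+)$ steps after $T$. Therefore
\[
M_g(\bd,\log\gamma)\le\bE T+C(1+\bE\Delta^+)\le\JP(\tau)+C,
\]
where the last step uses \eqref{eq:T} and Step 4.\qed

\section{Proofs of Proposition \ref{prop:pass} and Theorem \ref{thm:upper}}\label{app:upper}

We work under $\mP_1^\bd$. We use two classical facts about a walk $(S'_n)$ with i.i.d.\ increments distributed as $Z$.
\begin{itemize}
\item \emph{Lorden's inequality} \cite{Lorden70}. If $\mE Z>0$, the expected overshoot at the first passage over any level $y\ge0$ is at most $\mE[(Z^+)^2]/\mE Z$.
\item \emph{The Kolmogorov--Rogozin inequality} \cite[Chapter 2]{Petrov}. If $Z$ is not constant, then $\sup_y\mP(y\le S_n'\le y+1)\le C_Z/\sqrt n$ for all $n\ge1$.
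\end{itemize}
Some phase supplies at least $n/L$ of the summands of $S_n$. Conditioning on the other summands gives, under (A2),
\begin{equation}\label{eq:conc}
\sup_y\mP(y\le S_n\le y+1)\le C/\sqrt n .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:pass}]
Constants in this proof may depend on $K$.

\emph{One phase.} Let the increments of $S'$ be distributed as $Z_j$ under $f_j$, with $S'_\infty=\infty$. Let $\nu=\inf\{n\ge1:S_n'\ge y\}$. We claim that, uniformly in real $y$ and $m\in\mN\cup\{\infty\}$,
\begin{equation}\label{eq:one}
I_j\,\mE(\nu\wedge m)=y^+-\mE(y-S_m')^++O(1).
\end{equation}
For $y\le0$, all terms are bounded by Lemma \ref{lem:walk}(a,b). For $y>0$, the left side equals $\mE S'_{\nu\wedge m}$ by Wald's identity, and
\[
S'_{\nu\wedge m}-y+(y-S_m')^+=\ind{\nu\le m}\big(S_\nu'-y+(y-S_m')^+\big).
\]
The right side is nonnegative. Its mean is bounded, by Lorden's inequality and by Lemma \ref{lem:walk}(a) applied after $\nu$. This proves \eqref{eq:one}.

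Put $x_i=b-S_{s_i}$, and fix $j$ with $s_{j-1}<\infty$. The time spent in phase $j$ is $N_j=\sigma\wedge s_j-\sigma\wedge s_{j-1}$. Condition on $\mathcal F_{s_{j-1}}$ and apply \eqref{eq:one} with $y=x_{j-1}+r_j$ and $m=d_j$. This gives
\begin{equation}\label{eq:Nj}
I_j\,\mE N_j=\mE\big[\ind{\sigma>s_{j-1}}\big((x_{j-1}+r_j)^+-(x_j+r_j)^+\big)\big]+O(1).
\end{equation}

\emph{The ends of a phase.} We show that for $i\in\{j-1,j\}$,
\begin{equation}\label{eq:ends}
\mE\big[\ind{\sigma>s_{j-1}}(x_i+r_j)^+\big]=\mE\big[x_i^++r_j\ind{H>i}\big]+O(1).
\end{equation}
Write $s=s_i$ and $r=r_j$, so that $r\le K\log(b+s)$. If $s=\infty$, both expectations vanish. Let $s<\infty$, and let $\sigma_0=\inf\{n\ge1:S_n\ge b\}\le\sigma$.

On $\{\sigma_0>s\}$, both integrands in \eqref{eq:ends} equal $x_i+r$. On $\{\sigma_0\le s\}$, both lie between $0$ and $x_i^++r\ind{x_i>-r}$. The error is thus at most
\[
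\mE[x_i^+;\,\sigma_0\le s]+r\,\mP(\sigma_0\le s,\ x_i>-r).
\]
Lemma \ref{lem:walk}(a), applied after $\sigma_0$, gives $\mP(\sigma_0\le s,\ x_i\ge y)\le e^{-y}$ for $y\ge0$. So the first term is at most $1$. For the second term there are two cases.

If $s\le b/(2I^*)$, then $\mE S_n\le b/2$ for $n\le s$. Kolmogorov's maximal inequality gives $\mP(\sigma_0\le s)\le Cs/b^2\le C/b$. Since $r\le C\log b$, the term is bounded.

If $s>b/(2I^*)$, then $r\le C\log(2+s)$. By \eqref{eq:conc}, the term is at most
\[
r\big(e^{-r}+\mP(|x_i|\le r)\big)\le1+Cr(1+r)/\sqrt s\le C .
\]
This proves \eqref{eq:ends}.

By \eqref{eq:Nj} and \eqref{eq:ends}, $I_j\,\mE N_j=\mE x_{j-1}^+-\mE x_j^++r_jp_j+O(1)$. Divide by $I_j$ and sum over $j$. Since $x_0=b$, and $x_i^+=0$ whenever $s_i=\infty$, the terms in $x$ add up to $\Psi(\bd,b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $\eta=\log(1/\beta)$, and let $b\ge\max\{2,2/\eta\}$. Since $1-1/b\ge e^{-2/b}$, the geometric weights satisfy
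\[
-\log g[a^n]\le(a_n-1)\log b+2n/b .
\]
Let $\sigma_g$ be the passage time that defines $M_g(\bd,b)$. By Lemma \ref{lem:walk}(a),
\[
\mP(\sigma_g>n)\le\mP(S_n\le Lb+2n/b)\le e^{(Lb-\eta n)/2}.
\]
With $n_0=\lceil Lb/\eta\rceil$, this gives $\mE(\sigma_g-n_0)^+\le C$.

Define $\sigma$ as in Proposition \ref{prop:pass}, with $r_j=(j-1)\log b+2n_0/b$. If $\sigma\le n_0$, then $\sigma_g\le\sigma$. So in all cases $\sigma_g\le\sigma+(\sigma_g-n_0)^+$, and \eqref{eq:upper} yields $\JL(\tau_\gamma^\circ)\le\mE\sigma+C$.

Note that $n_0/b\le C$. The first claim follows from $\mE\sigma\le M(\bd,b+r_L)$ and \eqref{eq:lip}. The second follows from Proposition \ref{prop:pass}.
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:oracle}}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $b=\log\gamma\ge2$. We use the reference weight system
\[
w_j^0(\bd_{<j})=\prod_{i<j}\frac1{(d_i+1)(d_i+2)},\qquad\text{for which}\quad\log\frac1{w_j^0(\bd_{<j})}\le2L\log(b+s_{j-1}).
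\]
We omit the argument $\bd_{<j}$ below.

(i) Take $g$ from Theorem \ref{thm:lower}. Let $g_j$ be the marginal of its first $j-1$ coordinates, restricted to $\mN^{j-1}$. Then $w_j=(g_j+w_j^0)/2$ defines a weight system.

A word ending in $j$ determines the first $j-1$ durations. So if $a_n=j$, then $g[a^n]\le g_j\le\min\{1,2w_j\}$. Put $r_j=(-\log(2w_j))^+$, and define $\sigma$ as in Proposition \ref{prop:pass}. Then $M_g(\bd,b)\ge\mE_1^\bd\sigma$. Moreover,
\[
\log(1/w_j)-\log2\le r_j\le\log(1/w_j^0).
\]
Proposition \ref{prop:pass} applies with $K=2L$ and gives $\mE_1^\bd\sigma\ge\Psi_w(\bd,b)-C$.

(ii) For every $j$ and every $\bd_{<j}\in\mN^{j-1}$, place mass $(w_j+w_j^0)/(2L)$ on the point $(\bd_{<j},\infty,\dots,\infty)\in\cD$. The total mass is at most one. Place the rest anywhere, and call the resulting pmf $g$. By Proposition \ref{prop:arl}, $\widetilde\tau_g(b)\in\cC$.

Put $r_j=\log\big(2L/(w_j+w_j^0)\big)$. If $a_n=j$, then $g[a^n]\ge e^{-r_j}$, so $M_g(\bd,b)\le\mE_1^\bd\sigma$ for the corresponding $\sigma$. Moreover,
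\[
0\le r_j\le\log(2L)+\min\{\log(1/w_j),\log(1/w_j^0)\}.
\]
The claim follows from \eqref{eq:upper} and Proposition \ref{prop:pass}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
The first claim follows from Theorem \ref{thm:complete}(ii) and Proposition \ref{prop:pass}. Next,
\[
\Psi-\Psi_0=\sum_{j:\,0<s_j<\infty}\Big(\frac1{I_{j+1}}-\frac1{I_j}\Big)\delta_j,\qquad\delta_j=\mE_1^\bd(b-S_{s_j})^+-(b-A_j)^+ .
\]

(i) We have $2\delta_j=\mE_1^\bd|b-S_{s_j}|-|b-A_j|$ and $\mE_1^\bd|b-S_{s_j}|\le\sqrt{(b-A_j)^2+B_j}$. Hence
\[
0\le2\delta_j\le\min\Big\{\sqrt{B_j},\ \frac{B_j}{2|b-A_j|}\Big\}.
\]
Also $B_j\le CA_j$. If $|A_j-b|\ge\epsilon b$, the second bound gives $\delta_j\le C(1+1/\epsilon)$. If $A_j\le2b$, the first gives $\delta_j\le C\sqrt b$. Both statements follow.

(ii) Goldstein \cite{Goldstein} proved the following. For independent centered $\xi_k$ with total variance $B$, the $L^1$ distance between the distribution function of $\sum_k\xi_k/\sqrt B$ and $\Phi$ is at most $B^{-3/2}\sum_k\mE|\xi_k|^3$.

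After rescaling, the $L^1$ distance between the distribution functions of $S_{s_j}$ and $\mathcal N(A_j,B_j)$ is at most $Cs_j/B_j\le C$. The map $x\mapsto(b-x)^+$ is $1$-Lipschitz. So $\delta_j$ is within $C$ of its value for a normal variable, which is $\sqrt{B_j}\,\psi(|b-A_j|/\sqrt{B_j})$.
\end{proof}

\section{Proof of Theorem \ref{thm:price}}\label{app:price}

Let $\bd\in\cD_h$. If $H\ne h$, then either $S_{s_i}\ge b$ for some $i<h$, or $S_{s_h}<b$. The latter is impossible when $s_h=\infty$. Chebyshev's inequality and $B_i\le CA_i$ give
\begin{equation}\label{eq:ph}
1-p_h(\bd,b)\le\sum_{i\le h:\ s_i<\infty}\frac{CA_i}{(A_i-b)^2}\le\frac{C_\epsilon}b .
\end{equation}

(i) Let $w$ be the weight system that Theorem \ref{thm:main}(i) assigns to $\tau$. By Corollary \ref{cor:oracle},
\[
\Reg(\tau)\ge\frac{p_h(\bd,b)}{I_h}\log\frac1{w_h(\bd_{<h})}-C .
\]
Suppose that $\bd\in\cD_h$ and $\Reg(\tau)\le((h-1)\log b-x)/I_h$. For $\gamma\ge\gamma_\epsilon$, \eqref{eq:ph} gives $1/p_h\le1+C_\epsilon/b$. Therefore
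\[
\log\frac1{w_h(\bd_{<h})}\le(h-1)\log b-x+C_\epsilon .
\]
Since $w_h$ has total mass at most one, at most $C_\epsilon e^{-x}b^{h-1}$ vectors $\bd_{<h}$ satisfy this inequality.

On the other hand, $\Pi_h$ contains every vector in $\mN^{h-1}$ with entries at most $(1-\epsilon)b/(LI^*)$, since we may take $d_h=\infty$. So $\#\Pi_h\ge c_\epsilon b^{h-1}$, and (i) follows.

(ii) For the lower bound, use (i) with a fixed $x$ such that $C_\epsilon e^{-x}<1$. For the upper bound, Theorem \ref{thm:upper} and Corollary \ref{cor:oracle} give
\begin{equation}\label{eq:regcirc}
\Reg(\tau_\gamma^\circ)\le\log b\,\sum_j\frac{j-1}{I_j}\,p_j(\bd,b)+C\qquad\text{for all }\bd\in\cD .
\end{equation}
On $\cD_h$ the right side is at most $\frac{h-1}{I_h}\log b+C_\epsilon$, by \eqref{eq:ph}.

(iii) The lower bound is (ii) with $\epsilon=1/2$ and the maximizing $h$. The upper bound follows from \eqref{eq:regcirc}, because $\sum_jp_j=1$.\qed

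\section{Proof of Theorem \ref{thm:dcusum}}\label{app:dcusum}

(i) Work under $\mP_1^\bd$, and write $\widehat\tau=\widehat\tau(b)$, which is finite almost surely. By \eqref{eq:upper}, it suffices to show that $M(\bd,b)\le\mE\widehat\tau+C$. By Lemma \ref{lem:walk}(b), applied after $\widehat\tau$, this follows from
\begin{equation}\label{eq:under}
\mE(b-S_{\widehat\tau})^+\le C .
\end{equation}

Take $U$ as in \eqref{eq:U} with $v=1$, so that $|U_0|=1$. Put
\[
\xi=2\log\max_{j:\,s_{j-1}<\infty}\Big(|U_{s_{j-1}}|+\sup_{s_{j-1}\le n\le s_j}Q_n^{(j)}\Big).
\]
Lemma \ref{lem:U}(a,b) and Ville's inequality give $\mP(\xi\ge y)\le Ce^{-y/2}$.

For $n$ with $a_n=j$, let $\zeta_n$ be the maximum of $0$ and the sums
\begin{equation}\label{eq:zeta}
\sum_{m=1}^k\log\frac{f_{u_m}}{f_j}(X_{n-k+m}),
\end{equation}
over $1\le k\le n-s_{j-1}$ and words $u$ of length $k$ whose letters all exceed $j$. We claim that
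\begin{equation}\label{eq:split}
\widehat W[n]\le S_n+\xi+\zeta_n .
\end{equation}
Take any word that ends at time $n$. Its letters above $j$ that fall at times after $s_{j-1}$ form a suffix, say of length $k\ge0$. The log-likelihood ratio of this suffix is at most $S_n-S_{n-k}+\zeta_n$.

The remaining prefix ends at time $n-k\in[s_{j-1},s_j]$. Let $\Gamma$ be its likelihood ratio, with $\Gamma=1$ if it is empty. If $n-k=s_{j-1}$, then $(\Gamma e^{-S_{n-k}})^{1/2}\le|U_{s_{j-1}}|$. Otherwise the prefix is empty or ends in a letter at most $j$, and $(\Gamma e^{-S_{n-k}})^{1/2}\le Q_{n-k}^{(j)}$. In both cases $\log\Gamma\le S_{n-k}+\xi$, which proves \eqref{eq:split}.

Since $\widehat W[\widehat\tau]\ge b$, \eqref{eq:split} shows that for each integer $x\ge1$,
\[
\mP\big(b-S_{\widehat\tau}\in[x,x+1)\big)\le\mP(\xi\ge x/2)+\sum_{n\ge1}\mP\big(b-S_n\in[x,x+1),\ \zeta_n\ge x/2\big).
\]
To bound the last sum, fix $j$, $k$ and $u$ in \eqref{eq:zeta}. For $s_{j-1}+k\le n\le s_j$, the last $k$ observations are i.i.d.\ with density $f_j$ and are independent of $S_{n-k}$. Their law does not depend on $n$, so we may fix their values and sum over $n$ first. For fixed values, $S_{n-k}$ must lie in a fixed interval of length one. By Lemma \ref{lem:walk}(c), the sum over $n$ of these probabilities is at most $C$.

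By Markov's inequality, the values for which \eqref{eq:zeta} is at least $x/2$ have probability at most $\beta^ke^{-x/4}$. Summing over $j$, $k$ and $u$ gives
\[
\mP\big(b-S_{\widehat\tau}\in[x,x+1)\big)\le Ce^{-x/4}+CL\sum_{k\ge1}(k+1)^{L-1}\beta^ke^{-x/4}\le Ce^{-x/4}.
\]
This proves \eqref{eq:under}.

\medskip
(ii) The lower bound is Theorem \ref{thm:arl}. The ARL is nondecreasing in $b$, so it suffices to prove the upper bound for large $b$. Put $\gamma=\min\{e^b,\mE_\infty\widehat\tau(b)\}$ and $b'=\log\gamma$. Then $\widehat\tau(b)\in\cC$, and $b/2\le b'\le b$ by Theorem \ref{thm:arl}.

Apply Theorem \ref{thm:price}(ii) with $h=L$ and $\epsilon=1/2$. Together with Corollary \ref{cor:oracle}, it gives a $\bd$ with $A_{L-1}\le b'/2$ and
\[
\JL(\widehat\tau(b))\ge\Psi_0(\bd,b')+\frac{L-1}{I_L}\log b'-C .
\]
For the same $\bd$, \eqref{eq:upper}, Proposition \ref{prop:pass} and Corollary \ref{cor:oracle}(i) give
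\[
\JL(\widehat\tau(b))\le\Psi_0(\bd,b)+C=\Psi_0(\bd,b')+\frac{b-b'}{I_L}+C .
\]
Hence $b'\le b-(L-1)\log b+C$. For large $b$ this forces $b'<b$, and so $\mE_\infty\widehat\tau(b)=e^{b'}\le Ce^b/b^{L-1}$.

\medskip
(iii) By (i), $J^\bd(\widehat\tau(\widehat b_\gamma))=M(\bd,\widehat b_\gamma)+O(1)$. Apply Proposition \ref{prop:pass} at level $\log\gamma$, with every $r_j$ equal to $(L-1)\log\log\gamma+C_0$. Subtracting the optimal delay in Corollary \ref{cor:oracle} gives the formula.

Finally, suppose that $\widehat\tau(b)\in\cC$ and that $\gamma$ is large. By (ii), $b\ge1$ and $b\ge\log\gamma+(L-1)\log b-C$. Hence $b\ge\widehat b_\gamma-C$. By (i) and \eqref{eq:lip}, $J^\bd(\widehat\tau(b))\ge J^\bd(\widehat\tau(\widehat b_\gamma))-C$.\qed

\end{document}
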